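\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{Weighted Halving on Credit Tolerates the Optimal Fraction of Lies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a class $\Theta$ of $N$ models and a family of queries, the exact learning problem is to identify an unknown $\theta_*\in\Theta$ by asking queries adaptively. What fraction of the answers can an adversary corrupt before this becomes impossible? The threshold is $1/3$ for unrestricted yes/no questions and is known for a few other families, each by its own argument. We determine it for every finite class and every query family. It is the value $\gamma$ of a one-round game in which the adversary picks a prior and the learner collects either its best split or its largest atom. A deterministic polynomial-time algorithm withstands $k$ lies with at most $(\sqrt k+\sqrt{\log N})^2/\gamma+1$ queries, while every error-free learner needs $k/\gamma-1$. The formula extends to random classification noise. For arbitrary noise distributions, and for targets that are a function of $\theta_*$, we attain half of the optimal fraction in polynomial time. We show that one half cannot be improved unless $\mathrm{NP}=\mathrm{RP}$.
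\end{abstract}

\section{Introduction}

Learning with queries is a game between a learner and a teacher who holds a model $\theta_*$ from a known class $\Theta$ \cite{angluin88}. In each round the learner asks a query, such as the label of a point, the order of two items, or a counterexample to a hypothesis. We study a teacher who sees each query and may lie on any $\rho T$ of the $T$ rounds. The supremum of the fractions $\rho$ at which $\theta_*$ can still be identified is the \emph{breakdown point} of the problem.

When every yes/no question is allowed, this is the R\'enyi--Ulam game, and the breakdown point is $1/3$ \cite{berlekamp64,spencer92}. A learner is rarely so free, since its queries are dictated by the concept class. Thresholds for restricted questions have been studied one family at a time, for example for comparisons, bits and queries in graphs \cite{dhagat92,pelc02,dereniowski19}. The general theory of query learning covers every class, but its combinatorial dimensions determine the query complexity only up to logarithmic factors, even with an honest teacher \cite{hegedus95,balcazar02}. To our knowledge, no formula for the breakdown point of a general class was known.

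The natural algorithm is weighted halving: discount each model whenever it is contradicted, and ask the query that best splits the remaining weight. It stalls when one model holds most of the weight, because then no query splits well. The learner must decide how much effort to spend confirming this leader, and that decision affects the leading constant. This raises the question: \emph{what is the breakdown point of an arbitrary query learning problem, and can one efficient algorithm attain it on all of them?}

We give an exact formula and such an algorithm (Theorems~\ref{thm:lower} and~\ref{thm:main}). When a model outweighs the best split, the algorithm asks nothing and records a contradiction against that model \emph{on credit}. As soon as two models are in debt, one real query repays one unit of debt. Credit therefore costs no more than a query, and only one model can end the game in debt.

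We then add random noise and coarser targets, which covers pure exploration in finite structured bandits. The formula remains exact under classification noise (Theorem~\ref{thm:noise}). In full generality we attain half of the breakdown point (Theorem~\ref{thm:half}), which is the best possible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}).

\subsection{Problem Setting and Notation}

Let $\Theta$, $\X$ and $\Y$ be finite sets of models, queries and answers, with $N=|\Theta|\ge2$. Each pair $(\theta,x)$ has a known nonempty set $A(\theta,x)\subseteq\Y$ of truthful answers. It is a singleton for membership queries, and it can be larger when the teacher may choose among counterexamples. An answer $y$ to $x$ \emph{contradicts} $\theta$ if $y\notin A(\theta,x)$.

The model $\theta_*$ is fixed in advance. In round $t$ the learner picks $x_t$, and an adversary who knows $\theta_*$, the history and $x_t$ picks $y_t$. At most $k$ answers may contradict $\theta_*$. Queries can be repeated, and a repeated query need not receive the same answer.

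\textbf{Goal:} A \emph{$(T,k,\delta)$-learner} is a possibly randomized learner that asks at most $T$ queries and, for every $\theta_*$ and every such adversary, returns $\theta_*$ with probability at least $1-\delta$. We want to find and attain
\[
\rho_*:=\sup\{\rho\ge0:\text{ for every }\delta>0\text{ and all large }T\text{ there is a }(T,\lfloor\rho T\rfloor,\delta)\text{-learner}\},
\]
where $\sup\emptyset=0$. Until Section~\ref{sec:noise} we make one assumption.

\begin{assumption}\label{as:sep}
Any two models $\theta\ne\theta'$ are \emph{separated} by some query $x$, meaning $A(\theta,x)\cap A(\theta',x)=\emptyset$.
\end{assumption}

If it fails, the teacher can be truthful for two models at once, so identification is impossible even without lies.

\paragraph{Notation.} We write $\triangle_S$ for the distributions on $S$, $\|p\|_\infty$ for the largest atom of $p$, and $\TV$ for total variation distance. Logarithms are natural. Instances are given as explicit tables. Running times count arithmetic operations and, in Section~\ref{sec:noise}, linear programs of polynomial size.

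\section{Motivating Our Approach}

For $p\in\triangle_\Theta$, the \emph{split} of a query is the mass that it contradicts under the least informative answer:
\[
\sigma(p,x):=\min_{y\in\Y}\ p\big(\{\theta:y\notin A(\theta,x)\}\big).
\]
For a membership query, this is the mass of the minority label. Our formula is
\begin{equation}\label{eq:gamma}
\gamma:=\min_{p\in\triangle_\Theta}\ \max\Big\{\|p\|_\infty,\ \max_{x\in\X}\sigma(p,x)\Big\}.
\end{equation}
We first state the lower bound, which is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For $k\ge1$ and $\delta\ge0$, every $(T,k,\delta)$-learner has $T\ge(1-2\sqrt\delta)\,k/\gamma-1$.
\end{theorem}

The two terms in \eqref{eq:gamma} match two stages of an attack. The adversary fixes a minimizer $p$ and starts by giving least informative answers. The $p$-average number of contradictions then grows by at most $\gamma$ per round. Eventually some model $z$ has as many unused lies as there are rounds left. From then on the adversary answers truthfully for a surviving rival, and neither model can be ruled out. Each of these last rounds uses at most one lie of $z$, which has weight $p(z)\le\gamma$, so the second stage is no faster than the first.

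The same formula can be read as a game for the learner. Let the $\min$-player run exponential weights on the contradictions, so that its distribution is a tempered posterior. If the learner could collect $\gamma$ in every round, the regret bound would force \emph{every} model to be contradicted about $\gamma T$ times. This is impossible, since an honest teacher never contradicts $\theta_*$. The reason is that the first term of \eqref{eq:gamma} stands for a move that does not exist, namely a query sure to contradict a chosen model.

One way around this is to draw two models from the posterior conditioned on being different, as top-two methods do, and to split their average law. We use this in Section~\ref{sec:noise}, but its guarantee loses a constant. For three ordered points with comparison queries, it allows the law $(\frac14,\frac12,\frac14)$, whose best split is $1/4$, while $\gamma=1/3$. To reach $\gamma$, we let the learner make the nonexistent move and pay for it later.

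\section{Identification Through Splitting and Credit}

\begin{algorithm}[ht]
\caption{Weighted Halving on Credit (WHC)}\label{alg:whc}
\begin{algorithmic}[1]
\REQUIRE Lie budget $k$, step size $\eta>0$
\STATE Set $b(\theta)=0$ for all $\theta$. Throughout, $L(\theta)$ is the number of answers so far that contradict $\theta$.
\WHILE{at least two models have $L(\theta)\le k$}
\STATE Set $p(\theta)\propto\exp\big(-\eta(L(\theta)+b(\theta))\big)$
\IF{$\max_x\sigma(p,x)\ge\|p\|_\infty$}
\STATE Ask a query maximizing $\sigma(p,x)$ \hfill\texttt{//Split}
\ELSE
\STATE Add $1$ to $b(\theta)$ for one $\theta$ maximizing $p(\theta)$ \hfill\texttt{//Credit}
\ENDIF
\WHILE{two models $\theta\ne\theta'$ have $b(\theta),b(\theta')\ge1$}
\STATE Ask a query separating $\theta$ and $\theta'$ \hfill\texttt{//Repay}
\STATE Choose one of the two that the answer contradicts, and subtract $1$ from its debt $b$
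\ENDWHILE
\ENDWHILE
\ENSURE $\arg\min_\theta L(\theta)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:whc} keeps two counters for each model: its contradictions $L(\theta)$ and its debt $b(\theta)$. An \emph{iteration} is one pass through the outer loop. We describe the two parts of the algorithm and then state its guarantee.

\paragraph{Updating the weights.} The weights treat a unit of debt as a contradiction. Each iteration therefore discounts mass at least $\gamma$, whichever branch it takes.

\begin{lemma}\label{lem:potential}
For every sequence of answers and every $\theta$, after $t$ iterations
\[
L(\theta)+b(\theta)\ \ge\ \frac{\gamma t}{1+\eta}-\frac{\log N}{\eta}.
\]
\end{lemma}

\paragraph{Repaying the debt.} The adversary decides which of two debtors a separating query contradicts, but it cannot spare both.

\begin{lemma}\label{lem:debt}
After $t$ iterations, at most $t$ queries have been asked and at most one model has positive debt.
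\end{lemma}

Thus $p$ is a mixture of a point mass on one leader and the tempered posterior restricted to the alternatives. The leader's debt sets the mixing weight.

\subsection{Theoretical Guarantees}

Our main result matches Theorem~\ref{thm:lower}, including the leading constant.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $\eta=\sqrt{\log N/k}$. Against at most $k$ lies, Algorithm~\ref{alg:whc} always returns $\theta_*$, and it uses at most
\[
\frac{(\sqrt k+\sqrt{\log N})^2}{\gamma}+1
\]
iterations and queries. An iteration takes amortized time $O(N|\X||\Y|)$. Consequently $\rho_*=\gamma$.
\end{theorem}

\begin{proof}[Proof sketch]
After this many iterations, Lemma~\ref{lem:potential} gives $L+b>k$ for every model. By Lemma~\ref{lem:debt}, all but at most one have no debt, so they have really been contradicted more than $k$ times. The remaining model is $\theta_*$. Appendix~\ref{app:main} has the full proof.
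\end{proof}

\paragraph{Remark: Unknown number of lies.} Given a budget $T$, ignore the stopping test and run $T$ iterations with $\eta=\sqrt{\log N/T}$. By the two lemmas, all but at most one model have $L\ge\gamma T-2\sqrt{T\log N}$. The output is correct whenever the number of lies is smaller than this.

\paragraph{Remark: Computing $\gamma$.} The algorithm attains $\gamma$ without computing it, and computing it is hard. Given a graph on $[n]$ with independence number $\alpha$, let $\Theta=[n]\times[n]$. Allow the queries ``is $\theta_*=\theta$?'' and, for each edge $uv$, ``name one of rows $u,v$ that does not contain $\theta_*$''. The uniform law on $\alpha$ independent rows shows $1/\gamma\ge n\alpha$. Under a minimizer of \eqref{eq:gamma}, the rows of mass above $\gamma$ are independent and each has mass at most $n\gamma$, so $1/\gamma\le n(\alpha+1)$. Approximating $\alpha$ within $n^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ \cite{zuckerman07}. Hence so is approximating $\rho_*$ within $N^{1/2-\epsilon}$.

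\subsection{Random Noise and Coarser Targets}\label{sec:noise}

We now give each $(\theta,x)$ a nonempty polytope $\cP_{\theta,x}\subseteq\triangle_\Y$, listed by its vertices. After seeing $x_t$, the adversary chooses a law in $\cP_{\theta_*,x_t}$, and a clean answer $\tilde y_t$ is drawn from it. The adversary sees $\tilde y_t$ and reports $y_t$, with $y_t\ne\tilde y_t$ in at most $k$ rounds. The learner must return a label $f(\theta_*)$, where $f$ is known and not constant. Learners and $\rho_*$ are defined as before.

Singleton polytopes give structured bandits. The noiseless model is the case where $\cP_{\theta,x}$ contains all laws supported on $A(\theta,x)$. The split generalizes to
\[
\sigma(p,x):=\min_{q\in\triangle_\Y}\sum_\theta p(\theta)\,c_\theta(x,q),\qquad c_\theta(x,q):=\min_{P\in\cP_{\theta,x}}\TV(q,P).
\]
In the noiseless model $c_\theta(x,q)=q(\Y\setminus A(\theta,x))$, so the two definitions agree. The \emph{distance} between $\theta$ and $\theta'$ is $\max_x\min\{\TV(P,P'):P\in\cP_{\theta,x},P'\in\cP_{\theta',x}\}$. Let $d_{\min}$ and $d_{\max}$ be its extremes over distinct pairs, and put
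\[
\gamma(d):=\min_{p\in\triangle_\Theta}\max\Big\{d\,\|p\|_\infty,\ \max_x\sigma(p,x)\Big\}.
\]

\begin{theorem}\label{thm:noise}
If $f$ is the identity and $d_{\min}>0$, then $\gamma(d_{\min})\le\rho_*\le\gamma(d_{\max})$. A polynomial-time learner attains the lower bound.
\end{theorem}

For example, take a binary membership query problem with value $\gamma$, and replace each true label $a$ by a draw from a known law $P_a$. All distances equal $d=\TV(P_0,P_1)$, and by the triangle inequality every split is multiplied by $d$. Hence $\rho_*=d\gamma$. If labels are flipped with probability $\nu<1/2$, then $\rho_*=(1-2\nu)\gamma$.

For the general problem, let $\cC=\{(\theta,\theta'):f(\theta)\ne f(\theta')\}$. For $w\in\triangle_\cC$, let $\bar w$ be the average of its two marginals, and define
\[
\beta:=\min_{w\in\triangle_\cC}\max_x\sigma(\bar w,x).
\]
Algorithm~\ref{alg:pairs} runs exponential weights on $\cC$. Since noisy answers need not contradict any model, it scores them with the following tests.

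\begin{lemma}\label{lem:tests}
Given $p$ and $x$, a linear program finds $g_\theta:\Y\to[0,1]$ such that the \emph{tests} $\ell_\theta(y):=g_\theta(y)-\max_{P\in\cP_{\theta,x}}\E_Pg_\theta$ satisfy $\sum_\theta p(\theta)\ell_\theta(y)\ge\sigma(p,x)$ for every $y\in\Y$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Splitting conflicting pairs}\label{alg:pairs}
\begin{algorithmic}[1]
\REQUIRE Budget $T$
\STATE Set $S\equiv0$ and $\eta=2\sqrt{\log N/T}$
\FOR{$t=1,\dots,T$}
\STATE Set $w_t(\theta,\theta')\propto\exp\big(-\eta(S(\theta)+S(\theta'))/2\big)$ on $\cC$
\STATE Choose $x_t\in\arg\max_x\sigma(\bar w_t,x)$ and compute the tests for $(\bar w_t,x_t)$
\STATE Ask $x_t$, observe $y_t$, and add $\ell_\theta(y_t)$ to $S(\theta)$ for every $\theta$
\ENDFOR
\ENSURE $f(\hat\theta)$ for some $\hat\theta\in\arg\min_\theta S(\theta)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:half}
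Every $(T,k,\delta)$-learner has $(1-2\delta)(k+1)\le2\beta T$. For $\delta\in(0,1)$, Algorithm~\ref{alg:pairs} is a $(T,k,\delta)$-learner whenever $k\le\beta T-3\sqrt{T\log(N/\delta)}$. Consequently $\beta\le\rho_*\le2\beta$.
\end{theorem}

So Algorithm~\ref{alg:pairs} tolerates $(\frac12-\epsilon)\rho_*T$ corruptions once $T\ge9\log(N/\delta)/(\epsilon\rho_*)^2$. For solvable noiseless instances this budget is polynomial in $N$, because separating the heaviest pair shows $\beta\ge1/(2N^2)$. Our last theorem shows that efficient learners cannot pass one half.

\begin{theorem}\label{thm:hard}
For every $\epsilon\in(0,\frac12]$ there is $\delta>0$ such that the following holds for every integer $c\ge1$. Suppose a randomized algorithm receives a noiseless instance with two labels, together with $T$ and $k$, and runs in time polynomial in $T$ and the instance size. Suppose it is a $(T,k,\delta)$-learner whenever $T\ge N^c$ and $k\le(\frac12+\epsilon)\rho_*T$. Then $\mathrm{NP}=\mathrm{RP}$.
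\end{theorem}

\section{Related Work}

\paragraph{Searching with Lies} The threshold $1/3$ and the practice of weighting candidates by their remaining lies go back to Berlekamp \cite{berlekamp64}; see also \cite{rivest80,spencer92} and the survey \cite{pelc02}. Restricted questions are studied in \cite{dhagat92,borgstrom93}. Closest to Theorem~\ref{thm:main} are the multiplicative-weights algorithms for search in graphs \cite{emamjomeh17,dereniowski19}. Charging fictitious lies to a heavy candidate appears in this literature \cite{borgstrom93,dereniowski19}, where it relies on the geometry of the line or the graph. Our repayment step needs no geometry. It is a cancellation in the style of the Boyer--Moore majority vote \cite{boyer91}.

\paragraph{General Query Learning} For an honest teacher, query complexity is governed by the extended teaching dimension and its generalizations \cite{hegedus95,balcazar02}. The best split of the worst subset of the class is used in \cite{bshouty96,servedio04}. Formula~\eqref{eq:gamma} replaces subsets by priors and adds the largest atom, and with these changes it is exact. Splitting pairs of hypotheses is the basis of \cite{dasgupta05,golovin10}. Price and Zhou \cite{price23} cap the heavy part of a posterior to obtain a logarithmic competitive ratio in agnostic active learning. Gan, Jia and Li \cite{gan21} give approximation guarantees under random noise without corruption. Persistent malicious errors \cite{angluin97} form a different model, in which repeating a query is useless.

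\paragraph{Pure Exploration and Robust Testing} Conditioning a posterior on disagreement with a leader is the top-two rule of Russo \cite{russo16}. Li, Jamieson and Jain \cite{li24} analyze a tempered posterior restricted to the alternatives as the exponential-weights player of a testing game, and our weights play the same role. Komiyama, Jang and Honda \cite{komiyama25} show that a one-shot game determines the error exponent of uncorrupted fixed-budget best-arm identification within a factor of two. Theorem~\ref{thm:half} is a statement of the same kind about corruption, with a polynomial-time learner. Corrupted best-arm identification with unstructured arms is studied in \cite{altschuler19,zhong21}. The duality in Lemma~\ref{lem:tests} is familiar from robust testing and density estimation \cite{huber65,bousquet19}.

\section{Examples}

Formula~\eqref{eq:gamma} can often be evaluated in a few lines. To prove $\gamma\le g$, we exhibit a prior. To prove $\gamma\ge g$, we show that a prior whose splits are all below $g$ has an atom of mass at least $g$. Table~\ref{tab:ex} lists some values. Its first and last rows recover classical constants.

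\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Class & Queries & $\rho_*$\\
\midrule
$N\ge3$ ordered points & comparisons, or all yes/no questions & $1/3$\\
Parities of $n\ge2$ variables & membership & $1/3$\\
Disjunctions of exactly $s$ of $n$ variables, $2\le s<n$ & membership & $1/(s+1)$\\
Rankings of $n\ge3$ items & pairwise comparisons & $1/n$\\
Any binary class with $N\ge2$ & unrestricted equivalence & $1/2$\\
\bottomrule
\end{tabular}
\caption{Breakdown points given by Theorem~\ref{thm:main}.}\label{tab:ex}
\end{table}

\paragraph{Ordered points.} For yes/no questions, the uniform prior on three models gives $\gamma\le1/3$. If $\|p\|_\infty<1/3$, then some prefix has mass in $[\frac13,\frac23]$, so a comparison has split at least $1/3$.

\paragraph{Parities.} Again $\gamma\le1/3$. Suppose all splits are below $1/3$, and let $h(x)$ be the majority label. For any $x,x'$, a union bound gives a parity that agrees with $h$ at $x$, $x'$ and $x\oplus x'$. Thus $h$ is itself a parity. Every other parity differs from $h$ on half of the queries, so $(1-p(h))/2<1/3$ and $p(h)>1/3$.

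\paragraph{Sparse disjunctions.} Let $g=1/(s+1)\le1/3$. The uniform prior on the $s$-subsets of $s+1$ variables gives $\gamma\le g$. Suppose all splits are below $g$, and let $H$ be the variables present with probability above $1-g$. The marginals sum to $s$, so $|H|\le s$. Switch on the other variables one at a time. The probability of a positive label grows by less than $g$ at each step and never lies in $[g,1-g]$, so it stays below $g$. Hence the model $H$ has mass above $1-g$.

\paragraph{Rankings.} The uniform prior on a ranking and its $n-1$ adjacent transpositions gives $\gamma\le1/n$. If all splits are below $1/n$, a union bound shows that the majority tournament has no directed triangle, so it is a ranking. A union bound over its $n-1$ adjacent pairs shows that this ranking has mass above $1/n$.

\paragraph{Equivalence queries.} The uniform prior on two models gives $\gamma\le1/2$. If the learner proposes the majority vote, a counterexample contradicts mass at least $1/2$, and ``yes'' contradicts mass at least $1-\|p\|_\infty$.

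\paragraph{Evaluating a function of $n$ bits.} One family of coarser targets also has an exact answer. Let $\Theta=\{0,1\}^n$, let queries read single bits, and let $f$ be any nonconstant function. Kenyon and Yao \cite{kenyon90} evaluate a Boolean $f$ with $O(n+rk)$ queries, where $r$ is the largest size of a minterm or maxterm. They prove $\Omega(rk)$ for monotone $f$. Let $F$ be the fractional certificate complexity \cite{tal13}:
\[
F:=\max_{z\in\Theta}\ \min\Big\{\sum_iw_i:\ w\in[0,1]^n,\ \sum_{i:\theta_i\ne z_i}w_i\ge1\text{ whenever }f(\theta)\ne f(z)\Big\}.
\]

\begin{proposition}\label{prop:bits}
The deterministic query complexity of $f$ with $k$ lies is between $(F+1)k$ and $(F+1)k+2n+1$. Moreover, $\rho_*=1/(F+1)$.
\end{proposition}

\section{Conclusion}

We determined the breakdown point of exact learning for every finite class and query family, and attained it with a small change to weighted halving. For general labels and noise, polynomial time achieves half of the breakdown point, and no more unless $\mathrm{NP}=\mathrm{RP}$. In that generality we locate the breakdown point itself only within a factor of two. Our running times are polynomial in $|\Theta|$ and $|\X|$, which may be exponential for succinct classes. The hard instances use queries with several truthful answers, and we do not know whether one half can be improved when truthful answers are unique.

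\appendix

\section{Notation and Outline}

We prove the lower bounds in the model of Section~\ref{sec:noise}. Under Assumption~\ref{as:sep}, the noiseless model has $d_{\min}=d_{\max}=1$ and $\gamma(1)=\gamma$. In the lower bounds, we pad each learner so that it asks exactly $T$ queries.

A \emph{script} maps each history $(x_1,y_1,\dots,x_t)$ to a law $q_t\in\triangle_\Y$. In a scripted run, $y_t$ is drawn from $q_t$, with no reference to a true model. The script is \emph{deterministic} if every $q_t$ is a point mass. Its cost for $\theta$ is
\[
C_\theta(t):=\sum_{s\le t}c_\theta(x_s,q_s).
\]
For a deterministic script in the noiseless model, this is the number of answers that contradict $\theta$. We write $E_\theta$ for the event that the output differs from $f(\theta)$, and set $r_T:=\sqrt{T\log(1/\delta)/2}$.

Appendices~\ref{app:lower} and~\ref{app:main} prove the exact formula. Appendix~\ref{app:noise} treats noise and labels, Appendix~\ref{app:hard} proves hardness, and Appendix~\ref{app:bits} proves Proposition~\ref{prop:bits}. Appendix~\ref{app:tech} states the standard results that we use.

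\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first show that an adversary can imitate any cheap script.

\begin{lemma}\label{lem:sim}
Run a $(T,k,\delta)$-learner against a script. For every $\theta$:
\begin{enumerate}
\item[(a)] $\PP(E_\theta)\le\delta+\E[C_\theta(T)]/(k+1)$.
\item[(b)] If $\delta>0$, then $\PP(E_\theta,\ C_\theta(T)\le k-r_T)\le2\delta$.
\item[(c)] If the model is noiseless and the script is deterministic, then $\PP(E_\theta,\ C_\theta(T)\le k)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_*=\theta$, and consider first an adversary with no budget. It chooses the law $P_t\in\cP_{\theta,x_t}$ nearest to $q_t$, and draws $y_t$ given $\tilde y_t$ from a maximal coupling of $P_t$ and $q_t$. Given the past and $x_t$, the report has law $q_t$, and it differs from $\tilde y_t$ with probability $c_\theta(x_t,q_t)$. The transcript therefore has the scripted law. Let $K$ be the number of corruptions.

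A second adversary copies the first until it would need corruption number $k+1$, and is honest from then on. It respects the budget, and the two runs agree on $\{K\le k\}$. Hence $\PP(E_\theta,K\le k)\le\delta$.

Part (a) follows from $\E K=\E C_\theta(T)$ and Markov's inequality. Part (b) follows because $\PP(K>C_\theta(T)+r_T)\le\delta$ by Lemma~\ref{lem:azuma}. In part (c), $K=C_\theta(T)$ almost surely.
\end{proof}

\begin{lemma}\label{lem:attack}
Let $f$ be the identity, $d=d_{\max}>0$ and $\kappa>0$. Suppose a learner with $T$ queries satisfies $\PP(E_\theta,C_\theta(T)\le\kappa)\le\delta'$ for every $\theta$ and every script. Then
\[
\gamma(d)(T+1)\ge(1-2\sqrt{\delta'})\kappa .
\]
In the noiseless model, the hypothesis is needed only for deterministic scripts.
\end{lemma}

\begin{proof}
Write $g=\gamma(d)$ and $\epsilon=1-g(T+1)/\kappa$. We may assume $\epsilon>0$. Let $p$ attain $\gamma(d)$, so that $d\,p(\theta)\le g$ for all $\theta$. The uniform prior on two models shows $g\le d/2$, and hence $\|p\|_\infty\le1/2$.

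The \emph{reference script} answers $x$ with a law attaining $\sigma(p,x)$. In the noiseless model we take a point mass. In every reference run,
\begin{equation}\label{eq:avg}
\sum_\theta p(\theta)C_\theta(t)\le gt\qquad(0\le t\le T).
\end{equation}
Call $\theta$ \emph{alive} at time $t$ if $C_\theta(t)\le\kappa$, and \emph{safe} if $C_\theta(t)+d(T-t)\le\kappa$. A pair of distinct models is \emph{ready} at time $t$ if one is safe and the other is alive.

\emph{Step 1: in every reference run, the ordered pairs that are ever ready have $p\otimes p$-mass at least $\epsilon^2/2$.}

Suppose first that some $z$ with $p(z)\ge\epsilon/2$ becomes safe, and let $u$ be the first time it does. If $u=0$, all models are alive at $u$, and the mass is at least $2p(z)(1-p(z))\ge\epsilon/2\ge\epsilon^2/2$. If $u\ge1$, then
\[
C_z(u)\ge C_z(u-1)>\kappa-d(T-u+1).
\]
Combining this with \eqref{eq:avg} and $d\,p(z)\le g$ gives
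\[
\sum_{\theta\ne z}p(\theta)C_\theta(u)\le gu-p(z)\kappa+g(T-u+1)=\big(1-\epsilon-p(z)\big)\kappa .
\]
By Markov's inequality, the models other than $z$ that are alive at $u$ have mass at least $\epsilon$. The ready pairs then have mass at least $2p(z)\epsilon\ge\epsilon^2$.

Suppose instead that no such $z$ exists. At time $T$ every alive model is safe, so each has mass below $\epsilon/2$. By \eqref{eq:avg}, their total mass is some $a\ge\epsilon$. The distinct pairs among them are ready and have mass at least $a(a-\epsilon/2)\ge\epsilon^2/2$.

\emph{Step 2: a ready pair defeats the learner.}

By averaging, some fixed pair $\theta\ne\theta'$ becomes ready with probability at least $\epsilon^2/2$. Define a new script that follows the reference script until this first happens. At that time, let $z$ be a safe member of the pair and $z'$ the other, which is alive. Afterwards, answer each $x$ with a law in $\cP_{z',x}$ nearest to $\cP_{z,x}$. In the noiseless model, use any fixed answer that is truthful for $z'$.

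Each later round costs $0$ for $z'$ and at most $d$ for $z$. So with probability at least $\epsilon^2/2$, both $C_\theta(T)$ and $C_{\theta'}(T)$ are at most $\kappa$. One of $E_\theta,E_{\theta'}$ always occurs. Thus $\epsilon^2/2\le2\delta'$, that is, $\epsilon\le2\sqrt{\delta'}$.
\end{proof}

Theorem~\ref{thm:lower} follows from Lemma~\ref{lem:sim}(c) and Lemma~\ref{lem:attack} with $d=1$, $\kappa=k$ and $\delta'=\delta$. \qed

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\eta=\sqrt{\log N/k}$ we have
\[
(1+\eta)\Big(k+\frac{\log N}{\eta}\Big)=(\sqrt k+\sqrt{\log N})^2 .
\]
Let $t=\lfloor(\sqrt k+\sqrt{\log N})^2/\gamma\rfloor+1$. If the algorithm completes $t$ iterations, Lemma~\ref{lem:potential} gives $L(\theta)+b(\theta)>k$ for all $\theta$. By Lemma~\ref{lem:debt}, at most one model then has $L(\theta)\le k$. So the algorithm stops within $t$ iterations and $t$ queries.

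When it stops, at most one model has $L\le k$. Since $L(\theta_*)\le k$, the output is $\theta_*$. Computing all splits takes time $O(N|\X||\Y|)$. A repayment takes no longer, and there are no more repayments than iterations.

If $0<\rho<\gamma$ and $k=\lfloor\rho T\rfloor$, then $t\le T$ for large $T$. Hence $\rho_*\ge\gamma$. Letting $T\to\infty$ and then $\delta\to0$ in Theorem~\ref{thm:lower} gives $\rho_*\le\gamma$.
\end{proof}

\subsection{Guarantee on the Weights}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $W=\sum_\theta\exp(-\eta(L(\theta)+b(\theta)))$, which starts at $N$. A split step raises $L+b$ by one on a set of $p$-mass at least $\max_x\sigma(p,x)$, whatever the answer. A credit step does so on a set of mass $\|p\|_\infty$. The algorithm takes the larger of these two quantities, which is at least $\gamma$. So this step multiplies $W$ by at most $1-(1-e^{-\eta})\gamma$.

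A repayment lowers $b(\theta)$ only if it also raises $L(\theta)$, so it does not increase $W$. After $t$ iterations,
\[
e^{-\eta(L(\theta)+b(\theta))}\le W\le N\exp\big(-(1-e^{-\eta})\gamma t\big).
\]
Take logarithms and use $1-e^{-\eta}\ge\eta/(1+\eta)$.
\end{proof}

\subsection{Guarantee on the Debt}

\begin{proof}[Proof of Lemma~\ref{lem:debt}]
Debts are nonnegative integers. By Assumption~\ref{as:sep} a separating query exists, and every answer to it contradicts at least one of the two debtors. A credit step raises the total debt by one and asks nothing. A repayment lowers it by one and asks one query. So there are at most as many repayments as credit steps, and at most as many queries as iterations. In particular, the inner loop terminates, and then at most one debt is positive.
\end{proof}

\section{Guarantees under Noise and Coarser Targets}\label{app:noise}

\subsection{Guarantees on the Tests}

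\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Since $\TV(q,P)=\max_{g:\Y\to[0,1]}(\E_qg-\E_Pg)$,
\[
\sigma(p,x)=\min_{q,\,(P_\theta)}\ \max_{(g_\theta)}\ \sum_\theta p(\theta)\big(\E_qg_\theta-\E_{P_\theta}g_\theta\big),
\]
where $P_\theta\in\cP_{\theta,x}$. The objective is bilinear and both domains are polytopes, so we may exchange the minimum and the maximum. For fixed $(g_\theta)$, the minimum equals $\min_y\sum_\theta p(\theta)\ell_\theta(y)$. Maximizing this is a linear program, with one constraint for each answer and for each vertex of each $\cP_{\theta,x}$, besides the bounds on $g_\theta$.
\end{proof}

\begin{lemma}\label{lem:truth}
Suppose a learner asks at most $T$ queries. Before each answer it chooses a test for $\theta_*$, possibly zero, and it then adds the value of that test to $S(\theta_*)$. Against $k$ corruptions, its final score satisfies $S(\theta_*)\le k+r_T$ with probability at least $1-\delta$.
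\end{lemma}

\begin{proof}
We have $\ell_{\theta_*}(y_t)\le\ell_{\theta_*}(\tilde y_t)+\mathbf 1\{y_t\ne\tilde y_t\}$. Given the past, $\ell_{\theta_*}(\tilde y_t)$ has nonpositive mean and lies in a known interval of length one. Pad the sequence with zeros to length $T$ and apply Lemma~\ref{lem:azuma}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

For the upper bound, let $\rho>0$ be achievable. By Lemma~\ref{lem:sim}(b), Lemma~\ref{lem:attack} applies for large $T$ with $\kappa=\lfloor\rho T\rfloor-r_T$ and $\delta'=2\delta$. Letting $T\to\infty$ and then $\delta\to0$ gives $\rho\le\gamma(d_{\max})$.

For the lower bound, put $d=d_{\min}$ and $\eta=\sqrt{2\log N/T}$. Start from $S=b=0$ and run $T$ iterations with $p\propto\exp(-\eta(S+b))$.
\begin{itemize}
\item If $\max_x\sigma(p,x)\ge d\|p\|_\infty$, ask a maximizing query and add the values of its tests to $S$.
\item Otherwise, add $d$ to the debt of a heaviest model.
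\end{itemize}
In either case, the increment of $S+b$ lies in $[-1,1]^\Theta$ and has $p$-average at least $\gamma(d)$. By Lemma~\ref{lem:hedge}, at the end every $\theta$ satisfies
\begin{equation}\label{eq:allhigh}
S(\theta)+b(\theta)\ge\gamma(d)T-\sqrt{2T\log N}=:H .
\end{equation}

Now repay. While two models $\theta\ne\theta'$ have debts of at least $1$, ask a query at which their polytopes are at distance at least $d$. By the triangle inequality, the uniform prior on this pair has split at least $d/2$. Lemma~\ref{lem:tests} thus gives tests with $\ell_\theta(y)+\ell_{\theta'}(y)\ge d$ for all $y$. For these two models only, add the test values to $S$ and subtract them from $b$.

This preserves \eqref{eq:allhigh}. It keeps debts nonnegative, since tests are at most $1$, and it lowers the total debt by at least $d$. So there are at most as many repayments as credit steps, and at most $T$ queries in all.

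At the end, all but at most one model have $b<1$, and hence $S>H-1$. If $k+r_T\le H-1$, Lemma~\ref{lem:truth} shows that $\theta_*$ is the unique minimizer of $S$ with probability at least $1-\delta$. This condition holds for $k=\lfloor\rho T\rfloor$ whenever $\rho<\gamma(d)$ and $T$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:half}}

Let $w$ attain $\beta$, and consider the script that answers $x$ with a law attaining $\sigma(\bar w,x)$. Then $\sum_\theta\bar w(\theta)C_\theta(T)\le\beta T$. For each $(\theta,\theta')\in\cC$, Lemma~\ref{lem:sim}(a) gives
\[
1\le\PP(E_\theta)+\PP(E_{\theta'})\le2\delta+\frac{\E[C_\theta(T)+C_{\theta'}(T)]}{k+1}.
\]
Averaging over $w$ yields $(1-2\delta)(k+1)\le2\beta T$.

Algorithm~\ref{alg:pairs} is exponential weights on at most $N^2$ pairs, with losses $(\ell_\theta(y_t)+\ell_{\theta'}(y_t))/2\in[-1,1]$. By Lemma~\ref{lem:tests}, their $w_t$-average is at least $\sigma(\bar w_t,x_t)\ge\beta$. Lemma~\ref{lem:hedge} gives
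\[
\tfrac12\big(S(\theta)+S(\theta')\big)\ge\beta T-2\sqrt{T\log N}\qquad\text{for all }(\theta,\theta')\in\cC .
\]
If the output is wrong, then $(\theta_*,\hat\theta)\in\cC$ and $S(\hat\theta)\le S(\theta_*)$. Therefore
\[
S(\theta_*)\ge\beta T-2\sqrt{T\log N}>k+r_T .
\]
By Lemma~\ref{lem:truth}, this has probability at most $\delta$. The bounds on $\rho_*$ follow by letting $T\to\infty$ and then $\delta\to0$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Let $\xi=1/\lceil2/\epsilon\rceil$ and $\delta=\xi^2/6$. We use the supposed learner to build a \emph{selector}. Given 3CNF formulas $\varphi_1,\varphi_2$ of which exactly one is satisfiable, it picks the satisfiable one with probability at least $2/3$.

\paragraph{The instance.} Apply Lemma~\ref{lem:pcp} to $\varphi_i$ to get a graph $G_i$ on $V_i$ and an integer $a_i$. Put $M=a_1a_2(|V_1|+|V_2|)/\xi$. The models with label $i$ form an array $\Theta_i=V_i\times[M]$, and the two arrays are disjoint. Cut each row of $\Theta_i$ into $M/a_i$ \emph{blocks} of $a_i$ models.

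A query lists disjoint sets of models. An answer names one of them and contradicts exactly the models in it. For $\{i,i'\}=\{1,2\}$, each column of $\Theta_i$ is the \emph{anchor} of the following queries:
\begin{itemize}
\item for each edge $uv$ of $G_{i'}$, an \emph{edge query} listing the anchor and rows $u,v$ of $\Theta_{i'}$;
\item for each block of $\Theta_{i'}$, a \emph{block query} listing the anchor and that block.
\end{itemize}
To have $|\Y|=3$, let the third answer to a block query also name the block. The instance has polynomial size.

\paragraph{An unsatisfiable formula makes the instance easy.} Suppose $\varphi_{i'}$ is unsatisfiable. For any lie budget $k$, call a set \emph{spent} once it has been named $k+1$ times. A spent set does not contain $\theta_*$. While $\Theta_i$ has an unspent column, use it as the anchor and proceed as follows.
\begin{enumerate}
\item If an edge of $G_{i'}$ has both rows unspent, ask its edge query.
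\item Otherwise, if an unspent row of $\Theta_{i'}$ has an unspent block, ask that block query.
\item Otherwise, output $i$.
\end{enumerate}
If all columns of $\Theta_i$ become spent, output $i'$.

This learner is always correct, and each answer names a set that was unspent. When block queries begin, the unspent rows form an independent set, so they contain at most $\xi a_{i'}\cdot M/a_{i'}=\xi M$ blocks. The number of queries is at most $(M+|V_{i'}|+\xi M)(k+1)\le(1+2\xi)M(k+1)$. Thus
\begin{equation}\label{eq:easy}
\rho_*\ge\frac1{(1+2\xi)M}.
\end{equation}

\paragraph{The selector.} Set $k=N^c$ and $T=2(1-\xi)Mk\ge N^c$. Since $\xi\le\epsilon/2$ and $\epsilon\le1/2$, we have $(1+2\epsilon)(1-\xi)\ge1+2\xi$. By \eqref{eq:easy}, $k\le(\frac12+\epsilon)\rho_*T$ whenever one of the formulas is unsatisfiable. The algorithm is then a $(T,k,\delta)$-learner.

Run it against the \emph{plain} script, which always names the anchor. A column is \emph{full} once it has been named $k$ times. An array is \emph{cornered} once $(1-\xi)M$ of its columns are full. The selector picks $\varphi_i$ if $\Theta_i$ is cornered first, and picks arbitrarily if neither array is cornered.

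\paragraph{Correctness.} By symmetry, suppose only $\varphi_2$ is satisfiable. Let $I$ be an independent set of $G_2$ of size $a_2$, and let $U=I\times[M]\subseteq\Theta_2$. Let $B$ be the event that, in the plain run, either $\Theta_1$ is cornered first or neither array is cornered. It suffices to show $\PP(B)\le1/3$.

For $j\in[M]$, script $j$ is the plain script with one change. Once column $j$ of $\Theta_1$ is full, a query anchored there is answered by naming its block, or one of its two rows that lies outside $I$. Such a row exists because $I$ is independent. This script has two properties.
\begin{itemize}
\item A fixed model $\theta_j$ in column $j$ of $\Theta_1$ is contradicted at most $k$ times.
\item Each answer contradicts at most $a_2$ of the $a_2M$ models in $U$, and none of them if it names a column of $\Theta_1$.
\end{itemize}

Fix random bits of the learner for which $B$ occurs. Let $u$ be the time at which $\Theta_1$ is cornered in the plain run, or $u=T$ if neither array is. At least $\xi M$ columns $j$ of $\Theta_1$ are not full at time $u$. For each such $j$, the run against script $j$ agrees with the plain run through time $u$. We claim that at the end of this run, at least a $\xi$ fraction of $U$ has at most $k$ contradictions.

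If neither array is cornered, the whole run is plain and at least $\xi M$ columns of $\Theta_2$ are not full, which proves the claim. Otherwise, at least $(1-\xi)Mk$ answers name columns of $\Theta_1$. The average number of contradictions over $U$ is then at most
\[
\frac{T-(1-\xi)Mk}{M}=(1-\xi)k,
\]
and the claim follows from Markov's inequality.

Now draw $j\in[M]$ and $\theta'\in U$ uniformly and independently of the learner. With probability at least $\xi^2\PP(B)$, both $\theta_j$ and $\theta'$ end with at most $k$ contradictions under script $j$. They have different labels, so for each fixed $j$ and $\theta'$, Lemma~\ref{lem:sim}(c) bounds this probability by $2\delta$. Hence $\PP(B)\le2\delta/\xi^2=1/3$.

\paragraph{From the selector to satisfiability.} We use Selman's self-reduction \cite{selman79}. Given a formula on $m$ variables, set its first variable both ways. Keep the restriction chosen by the majority of $O(\log m)$ runs of the selector, and continue with the next variable. When both restrictions are satisfiable, either choice is fine. A satisfiable formula therefore yields a satisfying assignment with probability at least $1/2$. We accept only after checking the assignment, so 3SAT is in RP. \qed

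\section{Proof of Proposition~\ref{prop:bits}}\label{app:bits}

Since $f$ is not constant, $F\ge1$. A \emph{rival} of $z$ is a string $\theta$ with $f(\theta)\ne f(z)$.

\paragraph{Lower bound.} Let $z$ attain $F$. Answer according to $z$ until the first round $u$ in which doing so would leave every rival with more than $k$ contradictions. From that round on, answer according to a rival that still has at most $k$.

The query counts through round $u$, divided by $k+1$ and capped at $1$, are feasible weights for $z$. So $u\ge F(k+1)$. If $T\le(F+1)k$, then $z$ receives at most $T-u+1\le k$ contradictions. Thus every run ends with two differently labeled strings that have at most $k$ contradictions each. This also holds if round $u$ never comes. Lemma~\ref{lem:sim}(c) and a union bound give $1\le2^n\delta$. Every learner with $\delta<2^{-n}$ therefore needs more than $(F+1)k$ queries.

\paragraph{Upper bound.} Let $z_i$ be the majority answer for bit $i$. It starts at $0$ and is unchanged on a tie. Let $m_i$ be its margin, and let $h$ be the total number of minority answers. Then $2h+\sum_im_i$ queries have been asked, and $\theta$ has $h+\sum_{i:\theta_i\ne z_i}m_i$ contradictions. Maintain real numbers $\mu_i$, initially zero, and put
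\[
g=\min_{\theta:f(\theta)\ne f(z)}\ \sum_{i:\theta_i\ne z_i}\mu_i .
\]
While $h+g\le k$, take one of the following steps. Then output $f(z)$.
\begin{enumerate}
\item If some $i$ has $m_i<\mu_i+1$, query it. If the answer lowers $m_i$, replace $\mu_i$ by $\max\{\mu_i-1,0\}$.
\item Otherwise, add to $\mu$ an optimal weight vector $w\in[0,1]^n$ for $z$.
\end{enumerate}
Both steps preserve $0\le\mu_i\le m_i<\mu_i+2$. At termination, every rival of $z$ has at least $h+g>k$ contradictions, so the output is correct.

We claim that $\sum_i\mu_i\le Fg+(F-1)h$ throughout. There are three cases to check.
\begin{itemize}
\item Step 2 raises the left side by at most $F$ and raises $g$ by at least $1$.
\item An answer that lowers $m_i$ raises $h$ by $1$, lowers $\mu_i$ by some $r\in[0,1]$, and lowers $g$ by at most $r$. The right side minus the left side changes by at least $(F-1)(1-r)\ge0$.
\item An answer that raises $m_i$ leaves $\mu$ and $h$ unchanged. It can flip $z_i$ only if $m_i$ was $0$, in which case $\mu_i=0$. If the flip preserves $f(z)$, then $g$ is unchanged. Otherwise $g=0$ both before and after it.
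\end{itemize}

Before any query we have $h+g\le k$, so the number of earlier queries is at most
\[
2h+Fg+(F-1)h+2n\le(F+1)k+2n .
\]
Step 2 raises $g$ by at least one, so it cannot repeat forever between queries. The algorithm therefore stops within $(F+1)k+2n+1$ queries. The two bounds give $\rho_*=1/(F+1)$. \qed

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Exponential weights; {\cite[Theorem 2.2]{cbl06}}, rescaled]\label{lem:hedge}
Let $v_1,\dots,v_T\in[-1,1]^m$ be arbitrary, and let $p_t(i)\propto\exp(-\eta\sum_{s<t}v_s(i))$. Then for every $i$,
\[
\sum_{t=1}^Tv_t(i)\ge\sum_{t=1}^T\langle p_t,v_t\rangle-\frac{\log m}{\eta}-\frac{\eta T}2 .
\]
\end{lemma}

\begin{lemma}[Azuma--Hoeffding; {\cite[Appendix A]{cbl06}}]\label{lem:azuma}
Let $Z_1,\dots,Z_T$ be adapted to a filtration. Suppose that, given the past, each $Z_t$ has nonpositive mean and lies in a known interval of length one. Then $\PP(\sum_tZ_t>s)\le\exp(-2s^2/T)$ for every $s>0$.
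\end{lemma}

\begin{lemma}[Gap independent set; \cite{fglss96,almss98}]\label{lem:pcp}
For every fixed $\xi>0$, there is a polynomial-time map from 3CNF formulas $\varphi$ to a graph $G$ on a vertex set $V$ and an integer $1\le a\le|V|$ with the following properties. If $\varphi$ is satisfiable, then $G$ has an independent set of size $a$. Otherwise, every independent set of $G$ has size at most $\xi a$.
\end{lemma}

\end{document}
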